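\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sA}{s^{\AMP}}
\newcommand{\su}{\overline{s}^{*}}
\newcommand{\sd}{\underline{s}^{*}}

\title{All-or-Nothing Phenomena:\\ The Tradeoff Between Accuracy and the AMP Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
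\maketitle

\begin{abstract}
We study the regression model $Y=X\beta+W$ with Gaussian design, Gaussian noise and i.i.d.\ coefficients of entropy $H$, through its replica-symmetric and state evolution formulas. The signal-to-noise ratio $\snr$ is fixed, the dimension tends to infinity at sampling ratio $\delta$, and then $H\to0$. Reeves, Xu and Zadik showed that if the single-letter MMSE tends to a step function, then the Bayes error drops from $1$ to $0$ at $\delta=2H/\log(1+\snr)$, while approximate message passing (AMP) needs $\delta=2H(1+\snr)/\snr$.

We determine how far the second threshold can be lowered by changing the prior. We characterize the families of priors with an all-or-nothing transition at the first threshold, and construct one for which AMP has no gap. We then prove that accuracy forces a gap. In any all-or-nothing family, if the Bayes error is at most $H^\alpha$ at a fixed multiple of the first threshold, the AMP error can vanish there only if $\delta\ge(2-o(1))H/R(\sqrt\alpha)$. The function $R$ is given by a finite-dimensional optimization and interpolates between the two thresholds. It comes from an information bound that holds for every prior and is asymptotically attained for every $\alpha$. The least relative gap among all-or-nothing families is
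\[
\frac{2\,(1-(1+\snr)^{-1/2})}{\log(1+\snr)}\,\sqrt{\alpha}+O(\alpha)\qquad\text{as }\alpha\to0 .
\]
\end{abstract}

\section{Introduction}

Let a vector $\beta\in\mathbb{R}^p$ be observed through
\begin{align}
Y=X\beta+W, \label{eq:model}
\end{align}
where $X\in\mathbb{R}^{n\times p}$ has i.i.d.\ $\mathcal N(0,1)$ entries and $W$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. The coordinates of $\beta$ are drawn independently from a prior $\pi$, which always has mean zero and variance one. The error of an estimator is $p^{-1}\E\|\beta-\widehat\beta\|^2$. We first let $p\to\infty$ with $n/p\to\delta$ and $p/\sigma^2\to\snr$. The value $\snr\in(0,\infty)$ is held fixed, and logarithms are natural.

In this limit the problem is governed by the MMSE $M(s)$ of the single-letter channel $\sqrt s\,\beta_0+N$, where $\beta_0\sim\pi$ and $N\sim\mathcal N(0,1)$ are independent. Reeves, Xu and Zadik \cite{RXZ} considered families $(\pi_\eps)$ with finite entropies $H_\eps$ that satisfy the \emph{step condition}
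\begin{align}
\lim_{\eps\to0}M_\eps(2H_\eps t)=\one\{t<1\}\qquad\text{for all } t\ge0,\ t\neq1. \label{eq:step}
\end{align}
They proved that the Bayes error and the error of approximate message passing (AMP) then fall from $1$ to $0$ at
\begin{align}
\delta_{\eps,\MMSE}=\frac{2H_\eps}{\log(1+\snr)}\qquad\text{and}\qquad
\delta_{\eps,\AMP}=\frac{2H_\eps(1+\snr)}{\snr}, \label{eq:thresholds}
\end{align}
respectively. Their example is the sparse Bernoulli prior, studied earlier in \cite{RXZcolt}, and they expected \eqref{eq:step} to hold more generally. This leaves open whether the gap in \eqref{eq:thresholds} belongs to the all-or-nothing phenomenon or only to the step condition, and how small it can be made.

We show that the answer depends on how accurate the ``all'' phase is. If the error only has to vanish, the gap can be closed. The step condition essentially forces a single nonzero magnitude. An all-or-nothing transition at $\delta_{\eps,\MMSE}$ is equivalent to a much weaker convex-order condition (Theorem~\ref{thm:order}), and in its extreme case AMP also succeeds at $\delta_{\eps,\MMSE}$ (Corollary~\ref{cor:gapless}).

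If the error has to be polynomially small, a gap is unavoidable. Our main result, Theorem~\ref{thm:main}, considers all priors whose Bayes error is at most $\delta^\alpha$ and whose AMP error vanishes as $\delta\to0$. Among them, the largest information per coordinate that AMP extracts is
\begin{align}
\frac{\delta}{2}\left(R(\sqrt\alpha)+o(1)\right),
\end{align}
with $R$ defined in \eqref{eq:R}. The value $R(\sqrt\alpha)$ is $\log(1+\snr)$ at $\alpha=0$ and $\snr/(1+\snr)$ at $\alpha=\snr^2/(4(1+\snr))$. The two thresholds in \eqref{eq:thresholds} are therefore two points of one optimal curve. For small $\alpha$ the least gap among all-or-nothing families is proportional to $\sqrt\alpha$, with an explicit constant (Corollary~\ref{cor:gap}). Throughout, ``gap'' refers to AMP; we make no claim about other efficient algorithms.

The closest earlier results concern a sparse prior whose nonzero part has a given law. Luneau, Barbier and Macris \cite{LBM} computed the limiting MMSE when this law has finite support, and for such priors the convex-order condition can be deduced from their formula. Takeuchi \cite{Tak1,Tak2} found the corresponding thresholds for AMP and for denoising. These works treat sublinear sparsity, which we do not. Our bounds are instead uniform over all priors, whose shape may change arbitrarily with $\delta$. Criteria for the all-or-nothing phenomenon in Gaussian additive models appear in \cite{NZ}, and the scalar channel at fixed entropy is studied in \cite{GST}.

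The idea of closing the gap with unequal amplitudes comes from sparse superposition codes \cite{JB,RGV,BK}, and our gapless family is an i.i.d.\ version of their exponential power allocation. For that allocation, Rush and Venkataramanan \cite{RV} proved an achievability bound of square-root type with an unspecified constant. In those codes the decoder knows the amplitude of each section. In \eqref{eq:model} the amplitudes must be estimated, and this is the source of our lower bound. We also use the thresholding rule of Donoho and Johnstone \cite{DJ} and the area comparisons of iterative decoding \cite{MMU}.

\section{Preliminaries}

\subsection{The Replica Symmetric Formulas}

Let $I(s)$ be the mutual information of the single-letter channel. The function $M$ is continuous and nonincreasing, with $0<M(s)\le1/(1+s)$ and $I'=M/2$ \cite{GSV}. For a discrete prior, $I\le H$. The potential function is
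\begin{align}
\cF(s)=I(s)+\frac\delta2\,\phi\Big(\frac{s}{\delta\,\snr}\Big),\qquad \phi(x)=x-\log x-1 .
\end{align}
Its stationary points are the solutions of
\begin{align}
M(s)=\frac\delta s-\frac1\snr, \label{eq:fp}
\end{align}
so they lie strictly between $\delta\,\snr/(1+\snr)$ and $\delta\,\snr$. Write $\sA$ for the smallest stationary point and $\sd\le\su$ for the extreme global minimizers. For $s<\sA$ the left side of \eqref{eq:fp} is smaller than the right side. In particular $\sA$ is nondecreasing in $\delta$.

As in \cite{RXZ}, our theorems are statements about these quantities. The following known results give their meaning in the model \eqref{eq:model}.

\begin{prop}[\cite{BM,RG,RP,BKMMZ}]\label{prop:known}
Let $\pi$ have a finite fourth moment. As $p\to\infty$ and then the number of iterations tends to infinity, the error of MMSE-AMP converges to $M(\sA)$. If in addition $\pi$ has bounded support, or satisfies the single-crossing property of \cite{RP}, then all limit points of the Bayes error lie in $[M(\su),M(\sd)]$.
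\end{prop}

All priors constructed below have finite support, so both conclusions apply to them.

\subsection{Rescaling}

We use the notation
\begin{align}
R_0=\log(1+\snr),\quad B=\sqrt{1+\snr},\quad S=\delta\,\snr,\quad L=\log\frac1S,\quad \rho=\sqrt{\frac{\log L}{L}},
\end{align}
and $G(x)=\min\{1,(x^2-1)_+/\snr\}$ for $x\ge0$. Substitute $s=S/x^2$ in \eqref{eq:fp}. The stationary points then correspond to the solutions $x\in(1,B)$ of $M(S/x^2)=G(x)$, and
\begin{align}
M(S/x^2)\le G(x)\qquad\text{whenever } S/x^2\le\sA. \label{eq:below}
\end{align}

\section{Main Results}

We take the conclusion of the MMSE theorem of \cite{RXZ} as a definition.

\begin{definition}
A family $(\pi_\eps)$ with finite entropies is \emph{all-or-nothing} at $\snr$ if, whenever $\delta_\eps/\delta_{\eps,\MMSE}\to r$, we have $M_\eps(\su_\eps)\to1$ for $r\in(0,1)$ and $M_\eps(\sd_\eps)\to0$ for $r\in(1,\infty)$. It is \emph{gapless} if moreover $M_\eps(\sA_\eps)\to0$ for $r\in(1,\infty)$.
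\end{definition}

The optimal tradeoff is described by a packing problem on the line.

\begin{definition}
For $d\ge0$, a \emph{$d$-ladder} is a finite sequence of rungs $\bx=(x_1\le\dots\le x_K)$ with
\begin{align}
x_1\ge d+\sqrt{1+d^2}\qquad\text{and}\qquad x_{j+2}-x_j\ge2d\quad(1\le j\le K-2). \label{eq:ladder}
\end{align}
With $x_0=1$, define
\begin{align}
V(\bx)=\snr\sum_{j=1}^K\frac{G(x_j)-G(x_{j-1})}{x_j^2},\qquad
R(d)=\sup\{V(\bx):\bx\text{ is a $d$-ladder}\}. \label{eq:R}
\end{align}
For $d<0$ put $R(d)=R(0)$.
\end{definition}

\begin{prop}\label{prop:R}
The function $R$ is continuous and nonincreasing, $R(0)=R_0$, and $R(d)<R_0$ for $d>0$. Moreover,
\begin{align}
R(d)&=R_0-2(1-1/B)\,d+O(d^2)&&\text{as } d\downarrow0, \label{eq:Rsmall}\\
R(d)&=\snr\,\big(d+\sqrt{1+d^2}\big)^{-2}&&\text{for } d\ge d_*:=\snr/(2B). \label{eq:Rlarge}
\end{align}
In particular $R(d_*)=\snr/(1+\snr)$.
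\end{prop}

\begin{theorem}\label{thm:main}
Fix $\snr$ and $\alpha_{\max}<\infty$. There are constants $C$ and $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and $\alpha\in[0,\alpha_{\max}]$.
\begin{enumerate}[(a)]
\item Every prior, discrete or not, with $M(\su)\le\delta^\alpha$ satisfies
\begin{align}
\frac{2I(\sA)}{\delta}\le R(\sqrt\alpha-C\rho)+C\big(\rho+M(\sA)\big).
\end{align}
\item There is a finitely supported prior with $M(\su)\le M(\sA)\le\rho\,\delta^\alpha$, with $I(\sA)\ge(1-\rho\,\delta^\alpha)H$, and with
\begin{align}
\frac{2I(\sA)}{\delta}\ge R(\sqrt\alpha+C\rho)-C\rho .
\end{align}
\end{enumerate}
\end{theorem}

Part (a) bounds $I(\sA)$ because the entropy of a general prior can be inflated by splitting an atom into indistinguishable pieces. This cannot happen to first order in an all-or-nothing family, which gives the following lower bound on the sampling ratio.

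\begin{cor}[Accuracy forces a gap]\label{cor:gap}
For $\alpha>0$, let $r^*(\alpha)$ be the infimum of the $r\in(0,\infty)$ for which there are an all-or-nothing family and ratios $\delta_\eps$ with
\[
\delta_\eps/\delta_{\eps,\MMSE}\to r,\qquad M_\eps(\su_\eps)\le H_\eps^\alpha\ \text{ for small }\eps,\qquad M_\eps(\sA_\eps)\to0 .
\]
Then $r^*(\alpha)\ge R_0/R(\sqrt\alpha)>1$. The first inequality is an equality for $\alpha\ge d_*^2$, and
\begin{align}
r^*(\alpha)=1+\frac{2(1-1/B)}{R_0}\sqrt\alpha+O(\alpha)\qquad\text{as }\alpha\downarrow0. \label{eq:sqrt}
\end{align}
\end{cor}

\begin{remark}
Theorem~\ref{thm:main} is uniform in $\alpha$, so it also covers subpolynomial accuracy. Suppose $\log\log(1/\delta)\ll\log(1/D)\ll\log(1/\delta)$. By \eqref{eq:Rsmall},
\[
\sup_{\pi:\,M(\sA)\le D}\frac{2I(\sA)}\delta=R_0-\big(2(1-1/B)+o(1)\big)\sqrt{\frac{\log(1/D)}{\log(1/\delta)}} .
\]
\end{remark}

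\begin{remark}
The two parts of Theorem~\ref{thm:main} match for every fixed $\alpha$. We do not claim that the priors in part (b) always form an all-or-nothing family, and we do not determine $r^*(\alpha)$ exactly for $0<\alpha<d_*^2$.
\end{remark}

Our second theorem identifies the all-or-nothing families. When $H_\eps<1$, let $T_\eps$ have the law
\begin{align}
\P(T_\eps\in\cdot\,)=\E\Big[\beta_0^2\,\one\Big\{\frac{\log(1/H_\eps)}{H_\eps\beta_0^2}\in\cdot\,\Big\}\Big],\qquad\beta_0\sim\pi_\eps .
\end{align}
A \emph{profile} of the family is a subsequential limit in law of $T_\eps$ on $[0,\infty]$. We compare profiles with
\begin{align}
T_\snr=\frac{\snr}{R_0\,Z},\qquad Z\text{ uniform on }[1,1+\snr],
\end{align}
which has mean one. The convex order $T\le_{\rm cx}T_\snr$ means that $\E T=1$ and $\E\min(T,t)\ge\E\min(T_\snr,t)$ for all $t>0$.

\begin{theorem}\label{thm:order}
Let $(\pi_\eps)$ be a family with finite entropies.
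\begin{enumerate}[(a)]
\item The step condition \eqref{eq:step} holds if and only if $H_\eps\to0$ and $T_\eps\to1$ in probability.
\item The family is all-or-nothing at $\snr$ if and only if $H_\eps\to0$ and every profile satisfies $T\le_{\rm cx}T_\snr$.
\item Let $H_\eps\to0$ and $r_0>0$. Then $M_\eps(\sA_\eps)\to0$ whenever $\delta_\eps/\delta_{\eps,\MMSE}\to r\in(r_0,\infty)$, if and only if every profile satisfies $\P(T>t)\le\P(r_0T_\snr>t)$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{cor}[The two extreme cases]\label{cor:gapless}
\leavevmode
\begin{enumerate}[(a)]
\item A family satisfies \eqref{eq:step} if and only if it is all-or-nothing at every $\snr>0$.
\item A family is gapless at $\snr$ if and only if $H_\eps\to0$ and $T_\eps\to T_\snr$ in law. Gapless families of finitely supported priors exist for every $\snr$.
\item In a gapless family, $M_\eps(\su_\eps)=H_\eps^{o(1)}$ whenever $\delta_\eps/\delta_{\eps,\MMSE}$ is bounded.
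\end{enumerate}
\end{cor}

\subsection{Illustration of Theorem~\ref{thm:main} via ladder priors}

Measure amplitudes in units of $\sqrt{2L/S}$. At low SNR, a coefficient of magnitude $x$ is invisible for $s<S/x^2$ and is found for $s>S/x^2$. Hence $M(S/x^2)$ is close to the share of the variance carried by magnitudes below $x$. By \eqref{eq:below}, AMP needs this distribution function to stay under $G$, and the information it extracts is a weighted area under the same function.

An error of $\delta^{d^2}$ requires amplitudes of equal sign to be $2d$ apart, and the smallest magnitude to satisfy $x-1/x\ge2d$. The distribution function is then a staircase, and the gap is the area lost between the staircase and $G$. Positive and negative amplitudes can be interleaved, which explains the index $j+2$ in \eqref{eq:ladder}.

This suggests the construction. Given $\delta$ and a ladder $\bx$ with $x_K\ge B$, put
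\begin{align}
w_j=G(x_j)-G(x_{j-1}),\qquad a_j=(-1)^j(1+5\rho)\,x_j\sqrt{2L/S},\qquad q_j=\theta w_j/a_j^2 . \label{eq:prior}
\end{align}
Take the variable that equals $a_j$ with probability $q_j$ and is $0$ otherwise. Its variance is $\theta-\theta^2m^2$, where $m=\sum_jw_j/a_j$ satisfies $m^2\le S$. For small $S$, some $\theta\in[1,1+4S]$ makes this variance one. The \emph{ladder prior} $\pi_{\bx,\delta}$ is the law of this variable after centering.

\section{Application: Sparse regression with several amplitudes}

Ladders in geometric progression give explicit all-or-nothing families between the two extreme cases.

\begin{prop}\label{prop:geo}
Fix $K\ge1$ and let $x_j=B^{j/K}$ for $1\le j\le K$. The family $\pi_\eps=\pi_{\bx,\eps}$, whose members have $K+1$ atoms, is all-or-nothing at $\snr$. Put
\begin{align}
\delta_{\eps,K}=\frac{2H_\eps}{K\,\big(1-(1+\snr)^{-1/K}\big)} .
\end{align}
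If $\delta_\eps/\delta_{\eps,K}\to r\in(0,1)$, then $M_\eps(\sA_\eps)\to1$. If $r>1$, then $M_\eps(\sA_\eps)\le H_\eps^{d^2-o(1)}$ for every $d>0$ such that $\bx$ is a $d$-ladder.
\end{prop}

The case $K=1$ gives $\delta_{\eps,\AMP}$, and $\delta_{\eps,K}/\delta_{\eps,\MMSE}\to1$ as $K\to\infty$. For example, at $\snr=3$ the thresholds \eqref{eq:thresholds} are about $1.44H_\eps$ and $2.67H_\eps$. With $K=2$ the nonzero values have opposite signs and magnitudes in the ratio $\sqrt2$. The first threshold is unchanged, while the AMP threshold falls to $2H_\eps$, with error at most $H_\eps^{1/8-o(1)}$ above it.

\appendix

\section{Properties of the single-letter channel at low SNR}

We write $\varphi$ for the standard normal density and use $\P(N>v)\le e^{-v^2/2}$ for $v\ge0$. In this section all constants are absolute, and ``small'' never depends on the prior.

\subsection{A thresholding formula for every prior}

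\begin{lemma}\label{lem:thr}
Let $s$ be small, $\ell=\log(1/s)$, and $u_\pm=\sqrt{2\ell}\pm3\sqrt{\log\ell}$. Then
\begin{align}
\E\big[\beta_0^2\one\{\sqrt s|\beta_0|\le u_-\}\big]-\frac C\ell\ \le\ M(s)\ \le\ \E\big[\beta_0^2\one\{\sqrt s|\beta_0|\le u_+\}\big]+\frac C\ell .
\end{align}
\end{lemma}

\begin{proof}
Put $U=\sqrt s\beta_0$, $y=U+N$ and $v=2\sqrt{\log\ell}$. The MMSE of $U$ given $y$ is $sM(s)$, and $\P(N>v)\le\ell^{-2}$.

\emph{Upper bound.} Let $\tau=\sqrt{2\ell}+1$. The estimator $y\one\{|y|>\tau\}$ has risk
\[
\E[U^2\one\{|y|\le\tau\}]+\E\psi(U),\qquad \psi(u)=\E[N^2\one\{|u+N|>\tau\}].
\]
Since $\tau+v\le u_+$, the first term is at most $\E[U^2\one\{|U|\le u_+\}]+s/\ell^2$. For the second term we use $\E[N^2\one\{|N|>t\}]\le Cte^{-t^2/2}$ for $t\ge1$, and distinguish three cases:
\begin{itemize}
\item If $|u|\ge\tau/2$, then $\psi(u)\le1\le4u^2/\tau^2$.
\item If $1/\tau\le|u|<\tau/2$, then $\psi(u)\le C\tau e^{-\tau^2/8}\le Cu^2/\tau^2$.
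\item If $|u|<1/\tau$, then $\psi(u)\le C\tau e^{-\tau^2/2}\le Cs/\ell$.
\end{itemize}
Thus $\E\psi(U)\le Cs/\ell$.

\emph{Lower bound.} Now let $\tau=\sqrt{2\ell}-1$, $U_0=U\one\{|U|\le\tau-v\}$ and $U_1=U-U_0$. We claim that
\begin{align}
\E\big[\E[U_0\mid y]^2\big]\le Cs/\ell^2. \label{eq:claim}
\end{align}
By Jensen's inequality, the event $|y|>\tau$ contributes at most $\E[U_0^2\one\{|y|>\tau\}]\le2s/\ell^2$.

For the complementary event, let $k_u(y)=e^{uy-u^2/2}$ and let $\|\cdot\|$ be the norm of $L^2([-\tau,\tau],\varphi)$. The density of $y$ is $\varphi(y)\E_Uk_U(y)$. It is at least $\varphi(y)e^{-s/2}$, by Jensen's inequality and $\E U=0$. The contribution is therefore at most $e^{s/2}\|\E_U[U_0k_U]\|^2$.

For $|u|\le1$ we have $\|k_u-1\|^2\le e^{u^2}-1\le2u^2$. For every $u$ we have $k_u\le e^{\tau^2/2}$ on $[-\tau,\tau]$ and $\int k_u\varphi=1$, so $\|k_u-1\|^2\le e^{\tau^2/2}+1$. Together these give $\|k_u-1\|\le\sqrt2|u|e^{\tau^2/4}$ for all $u$. Also $|\E U_0|=|\E U_1|\le s/(\tau-v)\le s$. Minkowski's inequality yields
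\[
\|\E_U[U_0k_U]\|\le s+\sqrt2\,s\,e^{\tau^2/4}.
\]
The square of the right side is at most $Cs\,e^{-\sqrt{2\ell}}$, which proves \eqref{eq:claim}.

Finally, the triangle inequality gives
\[
s(1-M(s))=\E\big[\E[U\mid y]^2\big]\le\Big(\sqrt{\E U_1^2}+C\sqrt s/\ell\Big)^2\le\E U_1^2+Cs/\ell .
\]
Since $\tau-v\ge u_-$, the lower bound follows.
\end{proof}

Define the normalized amplitude and the variance it carries by
\[
\xi=\beta_0\sqrt{S/(2L)},\qquad \Lambda(z)=\E[\beta_0^2\one\{|\xi|\le z\}].
\]
For $s=S/x^2$ with $1\le x\le L$, we have $L\le\ell\le L+2\log L$. Hence $u_\pm/\sqrt{2L}=1\pm(3/\sqrt2+o(1))\rho$. For small $S$, Lemma~\ref{lem:thr} therefore gives
\begin{align}
\Lambda((1-3\rho)x)-C/L\le M(S/x^2)\le\Lambda((1+3\rho)x)+C/L,\qquad1\le x\le L. \label{eq:sand}
\end{align}

\begin{lemma}\label{lem:limit}
Suppose that $H_\eps\to0$ and $T_\eps\to T$ in law along a sequence. If $t_\eps\to t\in(0,\infty)$, then
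\[
\P(T>t)\le\liminf M_\eps(2H_\eps t_\eps)\le\limsup M_\eps(2H_\eps t_\eps)\le\P(T\ge t).
\]
Moreover $I_\eps(2H_\eps t)/H_\eps\to\E\min(T,t)$ locally uniformly in $t$, and $\E T\le1$.
\end{lemma}

\begin{proof}
At $s=2H_\eps t_\eps$, both expectations in Lemma~\ref{lem:thr} have the form $\P(T_\eps\ge t+o(1))$. The portmanteau theorem gives the first claim. The second follows by dominated convergence from $I_\eps(2H_\eps t)/H_\eps=\int_0^tM_\eps(2H_\eps u)\dd u$. The last follows from $I_\eps\le H_\eps$.
\end{proof}

\subsection{Separation of amplitudes}

Let $z_{\max}=\rho^{-1/2}$. Divide $(1-3\rho,\infty)$ into consecutive half-open intervals of length $\rho$. A \emph{cell} is one of these intervals, or its mirror image, that meets $[-z_{\max},z_{\max}]$. A cell $J$ is \emph{heavy} if $\E[\beta_0^2\one\{\xi\in J\}]\ge\rho^3$. There are $O(\rho^{-3/2})$ cells, so for small $S$ the cells that are not heavy carry total variance at most $\rho$.

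\begin{lemma}\label{lem:sep}
Let $S$ be small, $d\ge0$, and $M(S)\le LS^{d^2}$.
\begin{enumerate}[(a)]
\item If $z,z'$ are the centers of two distinct nonadjacent heavy cells, then $|z-z'|/2\ge d-4\rho$.
\item If $z$ is the center of a heavy cell, then $|z-1/z|/2\ge d-4\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=\sqrt S\beta_0=\sqrt{2L}\,\xi$. For a set $J$ of values of $U$, put $f_J(y)=\E[\one\{U\in J\}\varphi(y-U)]$. If $J$ and $J'$ are at distance at least $2$, any estimate is at distance at least $1$ from one of them. Hence
\begin{align}
SM(S)\ge\int\min\{f_J(y),f_{J'}(y)\}\dd y. \label{eq:two}
\end{align}
On a cell we have $\beta_0^2\le2L(2z_{\max})^2/S$. A heavy cell thus has probability at least $S\rho^4/(8L)\ge SL^{-4}$. In the units of $U$ a cell has length $\sqrt{2\log L}$, which we may assume is at least $4$.

For (a), let $g=|z-z'|/2$ and let $J,J'$ be the two rescaled cells. Restrict \eqref{eq:two} to the unit interval centered at $\sqrt{2L}(z+z')/2$. Every point of this interval is within $\sqrt{2L}(g+\rho)$ of every point of $J\cup J'$. Therefore
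\begin{align}
M(S)\ge L^{-5}e^{-L(g+\rho)^2}. \label{eq:g}
\end{align}

For (b), assume $z>0$ by symmetry and let $g=|z-1/z|/2$. Take $J'$ to be the rescaled cell and $J=[-1,1]$, which has probability at least $1-S\ge1/2$. Put $y_0=\sqrt{2L}(z+1/z)/2$, so that $y_0^2=2L(1+g^2)$ and $|y_0-\sqrt{2L}z|=\sqrt{2L}g$. For $y\in[y_0-2,y_0-1]$,
\[
f_J(y)\ge\tfrac12\varphi(y_0)=\frac{Se^{-Lg^2}}{2\sqrt{2\pi}},\qquad f_{J'}(y)\ge SL^{-4}\varphi\big(\sqrt{2L}(g+\rho)\big).
\]
So \eqref{eq:g} holds again.

In both cases, \eqref{eq:g} and the hypothesis give $d^2\le(g+\rho)^2+6\rho^2$. Hence $d\le g+4\rho$.
\end{proof}

\section{Properties of ladders}

From now on constants may depend on $\snr$.

\subsection{Proof of Proposition~\ref{prop:R}}

For $x\ge1$, let $\underline x$ be the largest of $x_0,\dots,x_K$ not exceeding $x$, and put $G_\bx(x)=G(\underline x)\le G(x)$. Writing $x_j^{-2}=\int_{x_j}^\infty2x^{-3}\dd x$ gives the first identity below, and direct integration gives the second:
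\begin{align}
V(\bx)=\snr\int_1^\infty G_\bx(x)\,\frac{2\dd x}{x^3},\qquad R_0=\snr\int_1^\infty G(x)\,\frac{2\dd x}{x^3}. \label{eq:area}
\end{align}
Consequently
\begin{align}
R_0-V(\bx)\ge\int_1^B(x^2-\underline x^2)\,\frac{2\dd x}{x^3}\ge0, \label{eq:loss}
\end{align}
and the first inequality is an equality if $x_K=B$.

Let $\bx$ be a $d$-ladder with $d>0$, and put $\eta(x)=\min\{x-\underline x,d\}$. The interval $[1,t]$ contains at most $(t-1)/d+3$ of the points $x_0,\dots,x_K$. For $u<d$, the subset of $[1,t]$ on which $\eta\le u$ has length at most $u$ times this number. Integrating over $u\in(0,d)$ gives
\[
\int_1^t\big(\eta(x)-d/2\big)\dd x\ge-\tfrac32d^2\qquad\text{for all }t\ge1.
\]
An integration by parts then gives $\int_1^B(\eta(x)-d/2)x^{-2}\dd x\ge-\frac32d^2$. Since $x^2-\underline x^2\ge2x\eta(x)-d^2$, inequality \eqref{eq:loss} yields
\[
R_0-V(\bx)\ge2(1-1/B)d-7d^2 .
\]

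In the other direction, for small $d$ take the arithmetic ladder
\begin{align}
x_j=1+jh\quad(1\le j\le K),\qquad K=\Big\lfloor\frac{B-1}{d+d^2}\Big\rfloor,\qquad h=\frac{B-1}K . \label{eq:arith}
\end{align}
Here $d+d^2\le h\le d+O(d^2)$, so this is a $d'$-ladder for some $d'>d$. Using the equality case of \eqref{eq:loss} and $x^2-\underline x^2\le2x(x-\underline x)$,
\begin{align}
R_0-V(\bx)\le\sum_{j=0}^{K-1}\frac{2h^2}{x_j^2}\le2(1-1/B)h+2h^2 . \label{eq:arithloss}
\end{align}
This proves \eqref{eq:Rsmall}. Monotonicity is immediate from the definition. It follows that $R(0)=R_0$, that $R$ is continuous at $0$, and that $R(d)<R_0$ for $d>0$.

If $0<d_1<d_2$, multiplying a $d_1$-ladder by $d_2/d_1$ gives a $d_2$-ladder. By \eqref{eq:area}, its value is at least $(d_1/d_2)^2$ times the original value. Thus $R(d_1)\ge R(d_2)\ge(d_1/d_2)^2R(d_1)$, which proves continuity on $(0,\infty)$.

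Finally, $d_*+\sqrt{1+d_*^2}=B$. For $d\ge d_*$ every $d$-ladder has $G(x_1)=1$ and $V(\bx)=\snr/x_1^2$. This gives \eqref{eq:Rlarge}. \qed

\subsection{Performance of ladder priors}

\begin{lemma}\label{lem:prior}
Fix $b<\infty$. Let $d\ge3\rho$ and let $\bx$ be a $d$-ladder with $B\le x_K\le b$. For small $\delta$, the prior $\pi_{\bx,\delta}$ satisfies
\[
M(\sA)\le CL^2S^{d^2},\qquad H-I(\sA)\le CL^2S^{1+d^2},\qquad |2H/\delta-V(\bx)|\le C\rho .
\]
The constant $C$ and the range of $\delta$ depend only on $\snr$ and $b$.
\end{lemma}

\begin{proof}
Note that $d\le b$, $K\le C/\rho$, $\sum_jw_j=1$ and $q:=\sum_jq_j\le S/L$.

\emph{Entropy.} Omit the indices with $w_j=0$. We have $\log(1/q_j)=L+O(\log L)+\log(1/w_j)$ and $\sum_jw_j\log(1/w_j)\le\log K$. The remaining atom contributes at most $q$. Hence $H=Lq+O(S\rho^2)$. The third claim follows from $2Lq/\delta=\theta V(\bx)/(1+5\rho)^2$.

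\emph{Location of $\sA$.} The mean removed in centering is $O(\sqrt S)$. Atom $j$ thus has $|\xi|=(1+5\rho)x_j+O(S)$ and carries variance $w_j(1+O(S))$. The remaining atom carries variance $O(S)$. By \eqref{eq:sand},
\[
M(S/x^2)\le G((1-\rho)x)+C/L,\qquad1\le x\le B .
\]
On $[1+\rho,B]$ we have $G(x)-G((1-\rho)x)\ge\rho/\snr>C/L$. No stationary point corresponds to this interval, so $\sA\ge s_0:=S/(1+\rho)^2$. By monotonicity it suffices to prove the first two claims at $s_0$.

\emph{Error at $s_0$.} Centering affects neither $M$ nor $I$, so we work with the atoms $a_0=0,a_1,\dots,a_K$ and put $q_0=1-q$. Write $\sqrt{s_0}\,a_j=(-1)^ju_j\sqrt{2L}$ for $j\ge1$. The sequence $(u_j)$ is $\bx$ multiplied by a factor at least one, so it is a $d$-ladder. Let $f_j(y)=q_j\varphi(y-\sqrt{s_0}a_j)$. We claim that
\begin{align}
\int\min\{f_i,f_j\}\le2S^{1+d^2}\qquad(i\ne j). \label{eq:pair}
\end{align}
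If $i,j\ge1$, the two means are at least $2d\sqrt{2L}$ apart. This follows from the second condition in \eqref{eq:ladder} for equal signs, and from the first for opposite signs. Splitting the integral at the midpoint gives \eqref{eq:pair}. If $i=0$, split it at $(-1)^j\sqrt{2L}(u_j+1/u_j)/2$. With $g=(u_j-1/u_j)/2\ge d$, the two parts are at most $e^{-L(1+g^2)}$ and $Se^{-Lg^2}$. This proves \eqref{eq:pair}.

There are at most $CL$ pairs, so $P:=\sum_{i<j}\int\min\{f_i,f_j\}\le CLS^{1+d^2}$. The formula for the posterior variance gives
\[
M(s_0)=\sum_{i<j}(a_i-a_j)^2\int\frac{f_if_j}{\sum_kf_k}\le\frac{CL}S\,P\le CL^2S^{d^2}.
\]
The maximum a posteriori rule errs with probability at most $P$. Fano's inequality, with $\log K=O(L)$ and $d\le b$, now gives $H-I(s_0)\le CL^2S^{1+d^2}$.
\end{proof}

Suppose that $\bx$ is a fixed $d$-ladder with $d>0$ and $x_K\ge B$. By Lemma~\ref{lem:prior}, the family $\pi_\eps=\pi_{\bx,\eps}$ has $2H_\eps/\eps\to V(\bx)$. By \eqref{eq:prior}, its only profile is
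\begin{align}
T_\bx=\frac{\snr}{V(\bx)\,x_J^2},\qquad\P(J=j)=w_j . \label{eq:Tx}
\end{align}
This variable has mean one.

\begin{lemma}\label{lem:cx}
If $1=x_0<x_1<\dots<x_K=B$ and $x_j/x_{j-1}$ is nonincreasing in $j$, then $T_\bx\le_{\rm cx}T_\snr$.
\end{lemma}

\begin{proof}
Realize $J$ as the index with $x_{J-1}^2<Z\le x_J^2$, and put $\lambda_j=\log(x_j^2/x_{j-1}^2)$. Then
\[
\overline T:=\E[T_\snr\mid J]=T_\bx\cdot\frac{V(\bx)}{R_0}\cdot\frac{\lambda_J}{1-e^{-\lambda_J}} .
\]
Both $T_\bx$ and $\overline T/T_\bx$ are nonincreasing in $J$, the former strictly. So there is a $\tau$ with $\overline T\ge T_\bx$ on $\{T_\bx>\tau\}$ and $\overline T\le T_\bx$ on $\{T_\bx<\tau\}$. Let $\psi$ be convex with right derivative $\psi'$. Since $\E\overline T=\E T_\bx$, Jensen's inequality and convexity give
\[
\E\psi(T_\snr)-\E\psi(T_\bx)\ge\E\psi(\overline T)-\E\psi(T_\bx)\ge\E\big[(\psi'(T_\bx)-\psi'(\tau))(\overline T-T_\bx)\big]\ge0 .
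\]
Taking $\psi(u)=-\min(u,t)$ completes the proof.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Put $d=\sqrt\alpha$ and $A=M(\sA)$, and write $\sA=S/x_A^2$ with $x_A>1$. The I-MMSE relation gives
\begin{align}
\frac{2I(\sA)}\delta=\snr\int_{x_A}^\infty M(S/x^2)\,\frac{2\dd x}{x^3}. \label{eq:info}
\end{align}
By \eqref{eq:below} and \eqref{eq:area}, this is at most $R_0$. That settles the case $d<9\rho$, so assume $d\ge9\rho$ and put $d'=d-4\rho$.

We first extract a ladder from the prior. For small $\delta$ we have $M(S)\le M(\su)\le\delta^\alpha\le LS^{d^2}$, so Lemma~\ref{lem:sep} applies. A center $z$ with $1-3\rho<|z|\le1$ has $|z-1/z|/2\le4\rho<d'$. Every heavy center therefore has $|z|>1$, and hence $|z|\ge d'+\sqrt{1+d'^2}$.

Choose a maximal collection of pairwise nonadjacent heavy cells, and list the absolute values of their centers as $x_1\le\dots\le x_K$. Among any three chosen centers, two have the same sign. Lemma~\ref{lem:sep}(a) thus gives $x_{j+2}-x_j\ge2d'$, and $\bx$ is a $d'$-ladder. If there is no heavy cell, we read $G_\bx$ and $V(\bx)$ as zero.

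Next we compare $M$ with $G_\bx$. By \eqref{eq:below} and monotonicity, $M(S/x^2)\le G(x)+A$ for all $x\ge1$. The function $G$ is Lipschitz and is constant beyond $B$. The lower bound in \eqref{eq:sand} therefore gives
\begin{align}
\Lambda(z)\le G(z)+A+C\rho,\qquad1-3\rho\le z\le2z_{\max}. \label{eq:Lam}
\end{align}
Fix $x\in[1,z_{\max}/2]$ and let $z=(1+3\rho)x$. If no heavy cell meets $[-z,z]$, then $\Lambda(z)\le\Lambda(1-3\rho)+\rho\le A+C\rho$.

Otherwise, among the heavy cells meeting $[-z,z]$, take one farthest from the origin. Let $z'$ be the absolute value of its outer endpoint, so that $\Lambda(z)\le\Lambda(z')+\rho$. By maximality this cell is equal or adjacent to a chosen cell. Hence some rung satisfies
\[
z'\le x_j+2\rho\qquad\text{and}\qquad x_j\le z+2\rho\le(1+5\rho)x .
\]
By \eqref{eq:Lam}, $\Lambda(z)\le G(x_j)+A+C\rho$. In both cases, the upper bound in \eqref{eq:sand} yields
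\[
M(S/x^2)\le G_\bx((1+5\rho)x)+A+C\rho,\qquad1\le x\le z_{\max}/2 .
\]
The range $x>z_{\max}/2$ contributes at most $4\rho\,\snr$ to \eqref{eq:info}. Using \eqref{eq:area} and $V(\bx)\le R(d')\le R_0$, we conclude that
\[
\frac{2I(\sA)}\delta\le(1+5\rho)^2V(\bx)+C(A+\rho)\le R(d')+C(A+\rho).
\]

\emph{Part (b).} Put $d=\sqrt\alpha+3\rho$ and choose a $d$-ladder with $V(\bx)\ge R(d)-\rho$. If all rungs are below $B$, append the rung $B+2d$. Otherwise delete the rungs after the first one that is at least $B$, and lower that rung to $B+2d$ if it is larger. These changes preserve \eqref{eq:ladder} and do not decrease $V$. We may thus apply Lemma~\ref{lem:prior} with $b$ depending only on $\snr$ and $\alpha_{\max}$.

We have $S^{d^2}\le S^\alpha L^{-9}\le C\delta^\alpha L^{-9}$. Since $V(\bx)\ge\snr/b^2$, the lemma also gives $H\ge S/C$. Hence both $M(\sA)$ and $1-I(\sA)/H$ are at most $CL^{-7}\delta^\alpha\le\rho\,\delta^\alpha$. Finally,
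\[
2I(\sA)/\delta\ge(1-\rho)(V(\bx)-C\rho)\ge R(d)-C\rho . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:order}}

Whenever $H_\eps\to0$, we may pass to a subsequence along which $T_\eps\to T$ in law.

\emph{Part (a).} Condition \eqref{eq:step} at $t=1/2$ and the bound $M(s)\le1/(1+s)$ force $H_\eps\to0$. The equivalence then follows from Lemma~\ref{lem:limit}.

For the other parts, let $t_+=\snr/R_0$ and $t_-=t_+/(1+\snr)$ be the endpoints of the support of $T_\snr$. Suppose $\delta_\eps/\delta_{\eps,\MMSE}\to r$, and write $s=2H_\eps t$. In the variable $t$, limits of stationary points lie in $[rt_-,rt_+]$. On this interval the right side of \eqref{eq:fp} converges to
\begin{align}
g_r(t):=\P(rT_\snr>t)=\frac r{R_0t}-\frac1\snr .
\end{align}
The error at a stationary point thus tends to $1$ exactly when $t\to rt_-$, and to $0$ exactly when $t\to rt_+$. If $H_\eps\to0$, Lemma~\ref{lem:limit} shows that $\cF(2H_\eps t)/H_\eps$ converges locally uniformly. On $[rt_-,rt_+]$ its limit is
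\begin{align}
F_r(t)=\E\min(T,t)+\E(rT_\snr-t)_+=r+\E\min(T,t)-\E\min(rT_\snr,t). \label{eq:Fr}
\end{align}
Indeed, the limit of the term involving $\phi$ has derivative $-g_r$ and vanishes at $rt_+$. Limits of minimizers of the potential minimize $F_r$.

\emph{Part (b).} Assume $H_\eps\to0$ and $T\le_{\rm cx}T_\snr$. If $r<1$, then $F_r(rt_-)\le r$, while for $t>rt_-$,
\[
F_r(t)\ge r+\E\min(T_\snr,t)-\E\min(rT_\snr,t)>r .
\]
If $r>1$, then $F_r(rt_+)\le1$, while for $t<rt_+$,
\[
F_r(t)>\E\min(T_\snr,t)+\E(T_\snr-t)_+=1 .
\]
The unique minimizer is $rt_-$ in the first case and $rt_+$ in the second. So the family is all-or-nothing.

Conversely, assume the family is all-or-nothing and fix $r<1$. Since $\su_\eps$ is at least a constant times $H_\eps$, the bound $M(s)\le1/(1+s)$ forces $H_\eps\to0$. We also have $\su_\eps/(2H_\eps)\to rt_-$, so $rt_-$ minimizes $F_r$. Lemma~\ref{lem:limit} gives $\P(T\ge rt_-)=1$, and hence $F_r(rt_-)=r$. By \eqref{eq:Fr},
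\[
\E\min(T,t)\ge\E\min(rT_\snr,t)\qquad\text{on }[rt_-,rt_+].
\]
This extends to all $t>0$: below the interval both sides equal $t$, and above it the right side is constant. Letting $r\uparrow1$ and using $\E T\le1$ gives $T\le_{\rm cx}T_\snr$.

\emph{Part (c).} Assume the tail inequality and let $r>r_0$. If $t$ is a limit point of $\sA_\eps/(2H_\eps)$, then Lemma~\ref{lem:limit} and the continuity of the law of $T_\snr$ give
\[
\frac r{R_0t}-\frac1\snr\le\P(T\ge t)\le\Big(\frac{r_0}{R_0t}-\frac1\snr\Big)_+ .
\]
This forces $t=rt_+$, so the AMP error vanishes.

Conversely, suppose the AMP error vanishes at the ratio $r$, so that $\sA_\eps/(2H_\eps)\to rt_+$. For $t<rt_+$, inequality \eqref{eq:below} and Lemma~\ref{lem:limit} give $\P(T>t)\le\P(rT_\snr>t)$. The right side tends to zero as $t\uparrow rt_+$, so the inequality holds for all $t$. Now let $r\downarrow r_0$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

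Take a family and ratios as in the definition of $r^*(\alpha)$. By Theorem~\ref{thm:order}(b), $H_\eps\to0$ and every profile has mean one. The AMP error vanishes, so $\sA_\eps/(2H_\eps)\to rt_+$. Lemma~\ref{lem:limit} then gives $T\le rt_+$ almost surely, and therefore $I_\eps(\sA_\eps)/H_\eps\to1$.

For every $\alpha'\in(0,\alpha)$ we eventually have $H_\eps^\alpha\le\delta_\eps^{\alpha'}$. Theorem~\ref{thm:main}(a) and the continuity of $R$ give
\[
R_0/r=\lim2H_\eps/\delta_\eps\le R(\sqrt{\alpha'}).
\]
Letting $\alpha'\uparrow\alpha$ proves the lower bound.

For the upper bounds, let $\bx$ be a fixed $d'$-ladder with $d'>\sqrt\alpha$ and $x_K\ge B$. Take $\pi_\eps=\pi_{\bx,\eps}$ and $\delta_\eps=\eps$. By Lemma~\ref{lem:prior}, $\delta_\eps/\delta_{\eps,\MMSE}\to R_0/V(\bx)$, and $M_\eps(\sA_\eps)\le H_\eps^\alpha$ for small $\eps$. By Theorem~\ref{thm:order}(b), it follows that $r^*(\alpha)\le R_0/V(\bx)$ whenever $T_\bx\le_{\rm cx}T_\snr$.

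If $\alpha\ge d_*^2$, use the single rung $d'+\sqrt{1+d'^2}$, for which $T_\bx=1$, and let $d'\downarrow\sqrt\alpha$. If $\alpha$ is small, use the ladder \eqref{eq:arith} with $d=\sqrt\alpha$. Lemma~\ref{lem:cx} applies to it, and \eqref{eq:arithloss} and \eqref{eq:Rsmall} give \eqref{eq:sqrt}. \qed

\subsection{Proof of Corollary~\ref{cor:gapless}}

(a) The constant $1$ is below every $T_\snr$ in convex order. Conversely, $T\le_{\rm cx}T_\snr$ implies $T\in[t_-,t_+]$ almost surely, and this interval shrinks to $\{1\}$ as $\snr\downarrow0$. Apply parts (a) and (b) of Theorem~\ref{thm:order}.

(b) A variable of mean one whose tail is bounded by that of $T_\snr$ has the law of $T_\snr$. The equivalence thus follows from parts (b) and (c) of Theorem~\ref{thm:order}, with $r_0=1$.

For existence, let $\pi_\eps$ be given by Theorem~\ref{thm:main}(b) with $\alpha=0$ and $\delta=\eps$. The two parts of that theorem give $2H_\eps/\eps\to R_0$. At $\delta=\eps$ they also give $M_\eps(\sA_\eps)\to0$ and $I_\eps(\sA_\eps)/H_\eps\to1$. Since $\sA$ is nondecreasing in $\delta$, Theorem~\ref{thm:order}(c) shows that every profile has its tail bounded by that of $T_\snr$. Lemma~\ref{lem:limit} gives $\E\min(T,t_+)=1$. Hence every profile has the law of $T_\snr$.

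(c) We have $M(\su)\ge M(S)$, and $M(S)$ is nonincreasing in $\delta$. It therefore suffices to show that $M_\eps(S)=S^{o(1)}$ for $\delta_\eps=r\delta_{\eps,\MMSE}$ with $r>1$ fixed. Suppose instead that $M_\eps(S)\le S^{d^2}$ along a sequence, for some $d>0$.

By (b), the law of $|\xi|$ weighted by $\beta_0^2$ converges to the law of $\sqrt{rZ}$. Choose three disjoint closed intervals of positive length in $(\sqrt r,B\sqrt r)$ whose union has diameter at most $d$. For small $\eps$, each contains the absolute value of the center of a heavy cell. Two of these three cells have the same sign, and they are not adjacent. Lemma~\ref{lem:sep}(a) gives $d/2\ge d-4\rho$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:geo}}

The family is all-or-nothing by Lemma~\ref{lem:cx} and Theorem~\ref{thm:order}(b). Here $V(\bx)=K(1-(1+\snr)^{-1/K})$, so $\delta_{\eps,K}/\eps\to1$. If $r>1$, then $\delta_\eps\ge\eps$ for small $\eps$. The claim follows from Lemma~\ref{lem:prior} and the monotonicity of $\sA$ in $\delta$.

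Let $r<1$. By \eqref{eq:Tx}, the least value of $T_\bx$ is $t_0=\snr/(V(\bx)B^2)$. Fix $t\in(rt_0,t_0)$ and put $s=2H_\eps t$. Lemma~\ref{lem:limit} gives $M_\eps(s)\to1$. The right side of \eqref{eq:fp} tends to $(B^2rt_0/t-1)/\snr<1$. Hence $\sA_\eps\le s$ for small $\eps$, and $M_\eps(\sA_\eps)\to1$. \qed

\end{document}
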